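# A PROJECTION METHOD WITH SELF-ADAPTIVE RADIUS FOR THE LOCAL RECOVERY OF SPARSE SOLUTIONS OF NONLINEAR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-ball projection methods of Teschke and Borries and of Han, Jia, Song and Wang take the radius as an input, and their theory concerns stationary points. We show that a radius raised adaptively from below leads to the solution itself. Let $F$ be continuously Fréchet differentiable near a finitely supported solution at which its derivative is compact and injective. Given the noise level $\delta$, a small first tolerance and a sufficiently close starting point, our method reaches $\ell_1$ error $O(\delta)$ with $O(\log(1/\delta))$ applications of $F$, its derivative and the adjoint. For a Lipschitz derivative, $O(\log\log(1/\delta))$ applications suffice. Convex subproblems, which need no further applications, are assumed to be solved exactly. No tangential cone condition, source condition or restricted isometry property is imposed, and neither the support nor the radius is known. If the derivative is Hölder continuous, convergence extends to sufficiently compressible solutions. These requirements on the solution are sharp: when they fail, some operator with the same derivative and smoothness has solutions of smaller $\ell_1$ norm arbitrarily nearby. The sparse result applies to the Calderón problem in dimension at least three.

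## 1. Introduction

We are interested in recovering a solution $x^\dagger$ of an ill-posed equation

$$F(x)=y \tag{1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Here $x\in\ell_2(\Lambda)$ is the coefficient sequence of the unknown in a basis or frame, and the nonlinear operator $F$ takes values in a Hilbert space $Y$. When few coefficients are significant, a natural model is

$$\min_{x\in B_R}D(x),\qquad D(x):=\|F(x)-y^\delta\|^2,\qquad B_R:=\{x:\|x\|_1\le R\}. \tag{2}$$

For linear $F$, Daubechies, Fornasier and Loris [6] solved (2) by projected steepest descent. Teschke and Borries [20] carried this over to nonlinear operators through the iteration

$$x^{n+1}=P_R\big(x^n+\beta_nF'(x^{n+1})^*(y^\delta-F(x^n))\big), \tag{3}$$

where $P_R$ is the projection onto $B_R$. Han, Jia, Song and Wang [11] made $\beta_n$ self-adaptive, with the aims of avoiding unknown parameters and of requiring only one derivative of $F$.

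Two difficulties remain. First, the ideal radius $R^\dagger:=\|x^\dagger\|_1$ is unknown. Its choice is singled out as difficult in [11] and is made there by trial. Second, the conclusions of [11, 20] concern points satisfying the first-order condition for (2), and such points need not approximate $x^\dagger$. The two difficulties are connected. In Section 4 we give a quadratic $F$ for which (3) fails to be locally convergent to $x^\dagger$ for every $R\ne R^\dagger$.

Convergence to a solution is usually derived from the tangential cone condition [12],

$$\|F(z)-F(x)-F'(x)(z-x)\|\le\eta\|F(z)-F(x)\|, \tag{4}$$

which does not follow from smoothness and is often hard to verify. The Gauss–Newton method with an a posteriori radius in [15] relies on it. Alternatives are range invariance [14], or a Lipschitz derivative together with a small source element [3, 22]. Another approach assumes stability on a convex set or finite-dimensional subspace that is known in advance [2, 7, 17]. Fast methods in compressed sensing use restricted eigenvalue or restricted invertibility conditions [5, 23]. The rate $O(\delta)$ for sparse solutions is known for global minimizers of Tikhonov functionals. For nonlinear $F$ it was proved under range and nonlinearity conditions [10], and for linear $F$ Flemming and Gerth [9] obtained it from injectivity and weak continuity alone.

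We show that, near a sparse solution, none of these structural conditions is needed. Our results are the following.

- Suppose that $x^\dagger$ is finitely supported, $F$ is continuously differentiable, and $F'(x^\dagger)$ is compact and injective. Then our method converges locally, has error $O(\delta)$, and uses $O(\log(1/\delta))$ operator applications. With a Lipschitz derivative the count is $O(\log\log(1/\delta))$ (Theorem 3.5).
- For any $x^\dagger\in\ell_1$ satisfying the local condition (N) of Section 2, and from a suitable start, the worst-case error is at most 24 times that of the *global* minimizers of (2) with the *ideal* radius. The number of applications obeys a bound of conjugate gradient type, up to logarithms (Theorem 3.4).
- Fix a compact injective derivative at $x^\dagger$ and a smoothness class $C^1$ or $C^{1,\kappa}$. Then (N) holds for all operators in the class exactly when $x^\dagger$ is an isolated solution in $B_{R^\dagger}$ for all of them. For $C^1$, this happens exactly when $x^\dagger$ is finitely supported (Theorem 3.7).
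- Under (N) and a Lipschitz derivative, one extra line for the radius gives explicit projected steepest descent the same accuracy in $O(\delta^{-2})$ steps, from a nearby start in $B_{R^\dagger}$ (Theorem 3.8).

The proofs rest on a feedback between two facts. Inside $B_{R^\dagger}$ the problem is stable enough to dominate its own linearization error. Once that error is dominated, the linearized equation yields rigorous lower bounds on $R^\dagger$. A method that uses only such bounds as radii therefore never leaves the region where they are valid.

Several ingredients are borrowed. Stability on the ball is essentially the observation of [9], and trading stability against nonlinearity follows [7]. The outer iteration is of the type studied in [15]. For convex problems, radii increasing through dual bounds appear in [13, 21], and restart schemes adapting to unknown stability constants appear in [1]. Our inner iteration combines a cutting plane step with a level step in the sense of [16, 18]. To our knowledge, the convergence theorems without structural conditions, their converse, and the bounds on the cost of certifying the radius are new.

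Section 2 collects the tools. Section 3 presents and analyzes the algorithms. Section 4 contains two examples, and Section 5 concludes.

## 2. Preliminaries

All spaces are real, $\Lambda$ is countable, and $\|\cdot\|$ denotes Hilbert space and operator norms. Throughout, $U\subset\ell_2(\Lambda)$ is open, $F:U\to Y$ is continuously Fréchet differentiable, $x^\dagger\in U\cap\ell_1$ solves (1), and $A:=F'(x^\dagger)$. For $t\ge0$, define the convex set

$$\mathcal M(t):=\{x\in B_{R^\dagger}:\ \|A(x-x^\dagger)\|\le t\}$$

and its radii

$$m(t):=\sup_{x\in\mathcal M(t)}\|x-x^\dagger\|\ \le\ m_1(t):=\sup_{x\in\mathcal M(t)}\|x-x^\dagger\|_1 .$$

These objects appear only in the analysis.

**Lemma 2.1.** *Let $t>0$, and let $p$ be a seminorm on $\ell_1$ with $p(z-x^\dagger)\le\alpha$ on $\mathcal M(t)$. Then*

$$p(z-x^\dagger)\le\alpha\max\{1,\|A(z-x^\dagger)\|/t\}\qquad\text{for all }z\in B_{R^\dagger}.$$

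*In particular, $m(t)/t$ and $m_1(t)/t$ are nonincreasing.*

*Proof.* If $t':=\|A(z-x^\dagger)\|>t$, then $x^\dagger+(t/t')(z-x^\dagger)\in\mathcal M(t)$ by convexity. $\square$

The next lemma is a variant of [9]. Its hypothesis $\mathcal M(0)=\{x^\dagger\}$ holds when $A$ is injective. It may also hold for redundant frames and for finitely many measurements.

**Lemma 2.2.** *Suppose that $A$ is compact and $\mathcal M(0)=\{x^\dagger\}$. Then $m_1(t)\to0$ as $t\to0$. If $x^\dagger$ is finitely supported, there is $\gamma>0$ such that $m_1(t)\le\gamma t$ for all $t\ge0$.*

*Proof.* For $x^\dagger+h\in B_{R^\dagger}$ and a finite set $S\subset\Lambda$, the triangle inequality gives

$$\|h\|_1\le2\|h_S\|_1+2\|x^\dagger_{\Lambda\setminus S}\|_1. \tag{5}$$

Let $x^\dagger+h_j\in\mathcal M(t_j)$ with $t_j\to0$. Every weak accumulation point of this bounded sequence lies in $\mathcal M(0)$, so $h_j\rightharpoonup0$. Since $S$ is arbitrary, (5) yields $\|h_j\|_1\to0$.

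Now let $S=\operatorname{supp}x^\dagger$ be finite. If no $\gamma$ exists, there are $h_j\neq0$ with $x^\dagger+h_j\in B_{R^\dagger}$ such that $v_j:=h_j/\|h_j\|_1$ satisfies $Av_j\to0$. Each $v=v_j$ obeys

$$\sum_{\lambda\in S}\operatorname{sgn}(x^\dagger_\lambda)v_\lambda+\|v_{\Lambda\setminus S}\|_1\le0,\qquad \|v_S\|_1\ge\tfrac12 .$$

Both inequalities pass to a weak accumulation point $v$, and $Av=0$. Hence $x^\dagger+\tau v\in\mathcal M(0)$ for small $\tau>0$, although $v\ne0$. This is a contradiction. $\square$

When $\mathcal M(t)\subset U$, we measure the nonlinearity by

$$\nu(t):=\sup_{x,z\in\mathcal M(t)}\|(F'(x)-A)(z-x^\dagger)\|.$$

The general theorem assumes that, for some $t_0>0$,

$$\mathcal M(t_0)\subset U\qquad\text{and}\qquad\nu(t)\le t/48\quad(0\le t\le t_0). \tag{N}$$

In the setting of Lemma 2.2, we shall see that (N) is automatic for sparse solutions.

It also follows, for every $t_0$, from (4) on $B_{R^\dagger}$ with $\eta\le1/200$. Indeed, let $E(z,x)$ be the vector on the left of (4). Then

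$$(F'(x)-A)(z-x^\dagger)=E(z,x^\dagger)+E(x^\dagger,x)-E(z,x).$$

Since $\|F(x)-y\|\le t/(1-\eta)$ on $\mathcal M(t)$, this gives $\nu(t)\le4\eta t/(1-\eta)$.

**Lemma 2.3.** *If $x\in\mathcal M(t)\subset U$, then*

$$\|F(x)-y-A(x-x^\dagger)\|\le\nu(t),\qquad\|y-F(x)-F'(x)(x^\dagger-x)\|\le2\nu(t).$$

*Proof.* With $h=x-x^\dagger$, the first vector equals $\int_0^1(F'(x^\dagger+sh)-A)h\,ds$. The two vectors add up to $(F'(x)-A)h$. $\square$

For a bounded operator $K$, let $\sigma_i(K):=\inf\{\|K-T\|:\operatorname{rank}T<i\}$ be its singular values, and put

$$s_k(K):=(\sigma_1(K)\cdots\sigma_k(K))^{1/k}\le\|K\|.$$

We write $\operatorname{vol}(v_1,\dots,v_k)$ for the square root of the Gram determinant. It equals the product of the distances from each $v_j$ to the span of its predecessors. It is unchanged by permutations and by subtracting one of the vectors from another. Restricting $K$ to the span of the $v_j$ gives the standard inequality

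$$\operatorname{vol}(Kv_1,\dots,Kv_k)\le s_k(K)^k\prod_{j=1}^k\|v_j\|. \tag{6}$$

## 3. The algorithm and its convergence

### 3.1. Algorithm description and properties

The outer loop linearizes (1) and halves a tolerance.

---

**Algorithm 3.1** Projection method with self-adaptive radius.

1. Choose $x^0\in U$ and $\varepsilon_0>0$ with $\varepsilon_0\ge2\delta$. Set $n=0$.
2. Let $x^{n+1}$ be the output of Algorithm 3.2 for $K=F'(x^n)$, $b=y^\delta-F(x^n)+Kx^n$ and $\varepsilon=\varepsilon_n$.
3. If $\varepsilon_n=2\delta$, return $x^\delta:=x^{n+1}$. Otherwise set $\varepsilon_{n+1}=\max\{\varepsilon_n/2,2\delta\}$, increase $n$, and go to Step 2.

---

In the inner loop, $r(z):=b-Kz$, $Z$ is a finite set of stored points, and $\Pi$ is the orthogonal projection onto the current space $W:=\operatorname{span}r(Z)$.

---

**Algorithm 3.2** Inner iteration for given $K$, $b$ and $\varepsilon$.

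1. Set $Z=\{0\}$ and $\mu=\infty$.
2. Let $\bar z$ minimize $\|r\|$ over the convex hull of $Z$. If $\|r(\bar z)\|\le4\varepsilon$, return $\bar z$.
3. Let $u$ minimize $\|z\|_1$ subject to $\|\Pi r(z)\|\le\varepsilon$.
4. If $\|r(\bar z)\|\le3\mu$, set the center $c=\bar z$, the level $\mu=\|r(c)\|/4$, and the radius $R=\|u\|_1$.
5. Let $\mathcal C=\{z\in B_R:\|\Pi r(z)\|\le2\mu\}$. If $\mathcal C$ is empty, set $R=\|u\|_1$ and form $\mathcal C$ again.
6. Add $u$ and the projection $P_{\mathcal C}(c)$ to $Z$, and go to Step 2.

---

**Remark 1.** We note the following differences from (3).

- The radius is computed during the iteration. No sparsity level, Lipschitz constant or stability constant is supplied.
- An *inner iteration*, meaning a pass through Steps 3–6, costs two applications of $K$ and at most two of $K^*$. Each outer step needs one further application each of $F$, $K$ and $K^*$.
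- We store $r(Z)$ and the images under $K^*$ of an orthonormal basis of $W$. Steps 2, 3, 5 and the projection in Step 6 are then convex problems in the stored vectors alone. We assume that they are solved exactly, and we count only operator applications.

The first lemma shows that the radius never overshoots.

**Lemma 3.1.** *Suppose that $\|r(x^\dagger)\|\le\varepsilon$. Then every step of Algorithm 3.2 is well defined, $R$ is nondecreasing, $\|c\|_1\le R\le R^\dagger$, and $Z\subset B_{R^\dagger}$.*

*Proof.* The point $x^\dagger$ is feasible in Step 3. Since $B_{R^\dagger}$ is weakly compact and $\|\cdot\|_1$ is weakly lower semicontinuous, a minimizer $u$ exists and $\|u\|_1\le R^\dagger$. As $W$ grows, the feasible set shrinks, so $\|u\|_1$ is nondecreasing. By induction, the $\ell_1$ norm of every stored point is at most the current $\|u\|_1$. Finally, $\mu>\varepsilon$ by Step 2. Hence the closed convex set $\mathcal C$ contains $u$ whenever $R=\|u\|_1$. $\square$

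The next lemma bounds the price of this guarantee. The first bound has no explicit dependence on $\varepsilon$. The second gains a factor $k$ in its hypothesis, at the expense of logarithms.

**Lemma 3.2.** *Suppose that $\|r(x^\dagger)\|\le\varepsilon$ and*

$$\|z-x^\dagger\|\le\Gamma\max\{\varepsilon,\|r(z)\|\}\qquad\text{for all }z\in B_{R^\dagger}. \tag{7}$$

*Let $k\ge1$ and $\mathcal L:=\log(2+\|K\|R^\dagger/\varepsilon)$.*

1. *If $3\Gamma s_k(K)\le1$, Algorithm 3.2 performs at most $k+1$ iterations.*
2. *If $21\Gamma s_k(K)\le k$, it performs at most $C_0k\mathcal L^3$ iterations, where $C_0$ is an absolute constant.*

*In particular, it terminates.*

*Proof.* If $K=0$ or $R^\dagger=0$, the algorithm returns at once. We exclude these cases and write $s_k=s_k(K)$.

*Assertion 1.* Suppose that there are at least $k+2$ iterations. Let $u_0,\dots,u_k$ be the first $k+1$ points from Step 3, and put $r_j=r(u_j)$. Then $\|r_j\|>4\varepsilon$, since otherwise Step 2 would have stopped the algorithm. The projection of $r_j$ onto a space containing its predecessors has norm at most $\varepsilon$. Therefore

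$$\operatorname{vol}(r_0,\dots,r_k)\ge\Big(\frac{15}{16}\Big)^{(k+1)/2}\prod_{j=0}^k\|r_j\|.$$

Choose $i$ with $\|r_i\|$ minimal. By (7), $\|u_j-u_i\|\le2\Gamma\|r_j\|$. We subtract $r_i$ from the other vectors and apply (6) to $r_j-r_i=K(u_i-u_j)$. This gives

$$\operatorname{vol}(r_0,\dots,r_k)\le(2\Gamma s_k)^k\prod_{j=0}^k\|r_j\|.$$

Hence $2\Gamma s_k\ge15/16$, contrary to the hypothesis.

*Assertion 2.* We divide the iterations into $O(\mathcal L^3)$ groups and show that each group has at most $k+1$ members.

The first level is $\|b\|/4\le(\varepsilon+\|K\|R^\dagger)/4$. Each new center multiplies $\mu$ by at most $3/4$, and $\mu>\varepsilon$. So there are $O(\mathcal L)$ centers.

Fix a center, and suppose that Step 5 changes $R$ to $R'=\|u\|_1>R$. The point $\frac13c+\frac23u$ satisfies $\|\Pi r\|\le\frac43\mu+\frac23\varepsilon\le2\mu$. Since $\mathcal C$ was empty, this point lies outside $B_R$, and so

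$$R'-\|c\|_1>\tfrac32(R-\|c\|_1).$$

Moreover, $(R/R')u$ lies in $B_R$ and within distance $R'-R$ of $u$. Emptiness of $\mathcal C$ gives $\varepsilon+\|K\|(R'-R)>2\mu$, whence $R'-R>\varepsilon/\|K\|$. Since $\|c\|_1\le R\le R^\dagger$, each center is used with $O(\mathcal L)$ radii.

Now fix both the center and the radius. The successive sets $\mathcal C_j$ are nested. For $z_j=P_{\mathcal C_j}(c)$ and $d_j=\|z_j-c\|$, the projection inequality gives

$$\|z_j-z_{j-1}\|^2\le d_j^2-d_{j-1}^2. \tag{8}$$

Since $r(c)\in W$ has norm $4\mu$, we have $2\varepsilon/\|K\|\le d_j\le2R^\dagger$. We start a new group whenever $d_j$ reaches twice its value at the start of the current group. This produces $O(\mathcal L)$ groups for each center and radius.

Suppose that a group has at least $k+2$ members. Number its first projections $z_0,\dots,z_k$. Put $d=d_0$ and $r_j=r(z_j)$, and let $W_j$ be the space used to compute $z_j$. The center is not changed in the iteration after $z_k$. Hence every convex combination of $r_0,\dots,r_k$ has norm greater than $3\mu$.

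The projection of $r_j$ onto $W_j$ has norm at most $2\mu$, so $\operatorname{dist}(r_j,W_j)\ge\frac23\|r_j\|$. Also, $W_j$ contains $r_0,\dots,r_{j-1}$. Let $G$ be the geometric mean of $\|r_1\|,\dots,\|r_k\|$. By (6), (8) and the arithmetic–geometric mean inequality,

$$\tfrac23G\le\operatorname{vol}(r_1-r_0,\dots,r_k-r_{k-1})^{1/k}\le s_k\sqrt{3d^2/k}.$$

Thus

$$G\le3s_kd/\sqrt k. \tag{9}$$

Let $p_j$ be the point of least norm in the convex hull of $r_1,\dots,r_j$. For $j\ge2$ we have $p_{j-1}\in W_j$, so

$$\langle p_{j-1},r_j\rangle\le2\mu\|p_{j-1}\|\le\tfrac23\|p_{j-1}\|^2 .$$

With $P=\|p_{j-1}\|^{-2}$ and $Q=\|r_j\|^{-2}$, it follows that $\|Pp_{j-1}+\frac13Qr_j\|^2\le P+\frac59Q$. Dividing this vector by $P+Q/3$ gives a convex combination, and therefore

$$\|p_j\|^{-2}\ge\frac{(P+Q/3)^2}{P+5Q/9}\ge P+\frac Q9 .$$

Summation yields $\|p_k\|^{-2}\ge\frac19\sum_{j=1}^k\|r_j\|^{-2}\ge k/(9G^2)$. By (9), $\|p_k\|\le9s_kd/k$.

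On the other hand, $p_k=r(\hat z)$ for a convex combination $\hat z$ of $z_1,\dots,z_k$. This point belongs to $\mathcal C_0$, so (7) gives

$$d\le\|\hat z-c\|\le\Gamma(\|p_k\|+4\mu)<\tfrac73\Gamma\|p_k\|\le\frac{21\Gamma s_k}{k}\,d\le d.$$

This contradiction proves Assertion 2. Its hypothesis holds for all large $k$, because $s_k\le\|K\|$. $\square$

### 3.2. Convergence and complexity

Call $x\in U$ *$\varepsilon$-admissible* if $K=F'(x)$ satisfies

$$\|y-F(x)-K(x^\dagger-x)\|\le\frac\varepsilon2,\qquad\sup_{z\in\mathcal M(6\varepsilon)}\|(K-A)(z-x^\dagger)\|\le\frac\varepsilon4. \tag{10}$$

By continuity, for each $\varepsilon>0$ this holds on a full $\ell_2$-neighborhood of $x^\dagger$. By Lemma 2.3, it also holds at every point of $\mathcal M(t)\subset U$ provided that

$$6\varepsilon\le t\qquad\text{and}\qquad4\nu(t)\le\varepsilon. \tag{11}$$

**Lemma 3.3.** *Suppose that $x^n$ is $\varepsilon_n$-admissible and $\varepsilon_n\ge2\delta$. Then the hypotheses of Lemma 3.2 hold with $\Gamma=3m(\varepsilon_n)/\varepsilon_n$, and $x^{n+1}\in\mathcal M(6\varepsilon_n)$.*

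*Proof.* Write $\varepsilon=\varepsilon_n$. By (10), $\|r(x^\dagger)\|\le\delta+\varepsilon/2\le\varepsilon$. Let $z=x^\dagger+h\in B_{R^\dagger}$. Then $\|Kh\|\le\|r(z)\|+\varepsilon$, and Lemma 2.1 gives $\|(K-A)h\|\le\max\{\varepsilon/4,\|Ah\|/24\}$. Hence

$$\|Ah\|\le\max\big\{\|r(z)\|+\tfrac54\varepsilon,\ \tfrac{24}{23}(\|r(z)\|+\varepsilon)\big\}. \tag{12}$$

With $\tau=\max\{\varepsilon,\|r(z)\|\}$, we obtain $\|h\|\le m(3\tau)\le3\tau m(\varepsilon)/\varepsilon$, which is (7). The output lies in $B_{R^\dagger}$ by Lemma 3.1 and satisfies $\|r\|\le4\varepsilon$. By (12), it belongs to $\mathcal M(6\varepsilon)$. $\square$

**Theorem 3.4.** *Assume (N). Let $2\delta\le\varepsilon_0\le t_0/12$, and let $x^0$ be $\varepsilon_0$-admissible, for example $x^0\in\mathcal M(12\varepsilon_0)$. Then Algorithm 3.1 is well defined and has the following properties.*

1. *Every step gives $x^{n+1}\in\mathcal M(6\varepsilon_n)$. If $\delta>0$, the algorithm stops after $1+\lceil\log_2(\varepsilon_0/(2\delta))\rceil$ outer steps, with*
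$$\|x^\delta-x^\dagger\|\le m(12\delta),\qquad\|x^\delta-x^\dagger\|_1\le m_1(12\delta).$$
2. *In either norm, this error is at most $24$ times the supremum, over all data with $\|y^\delta-y\|\le\delta$, of the errors of the global minimizers of (2) with $R=R^\dagger$.*
3. *Put $\gamma_n=m(\varepsilon_n)/\varepsilon_n$. Step $n$ takes at most $k+1$ inner iterations if $9\gamma_ns_k(F'(x^n))\le1$. It takes at most*
$$C_0k\log^3\big(2+\|F'(x^n)\|R^\dagger/\varepsilon_n\big)$$
*inner iterations if $63\gamma_ns_k(F'(x^n))\le k$.*

*Proof.* Points of $\mathcal M(12\varepsilon_0)$ are $\varepsilon_0$-admissible by (N) and (11). If $x^n$ is $\varepsilon_n$-admissible, Lemma 3.3 gives $x^{n+1}\in\mathcal M(6\varepsilon_n)$. Since

$$4\nu(6\varepsilon_n)\le\varepsilon_n/2\le\varepsilon_{n+1}\le\varepsilon_n,$$

condition (11) shows that $x^{n+1}$ is $\varepsilon_{n+1}$-admissible. Induction proves Assertion 1, and Lemma 3.2 gives Assertion 3.

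For Assertion 2, take any $x\in\mathcal M(\delta/2)$. Lemma 2.3 gives $\|F(x)-y\|\le\delta$. For the data $y^\delta=F(x)$, the point $x$ is a global minimizer of (2) with $R=R^\dagger$. The supremum in question is therefore at least $m(\delta/2)\ge m(12\delta)/24$. The same argument applies to $m_1$. $\square$

**Remark 2.** If $x^0\in\mathcal M(t_0)$, the computable choice $\varepsilon_0=\|y^\delta-F(x^0)\|+2\delta$ ensures $x^0\in\mathcal M(12\varepsilon_0)$, by Lemma 2.3. It can be used whenever it is positive and at most $t_0/12$. In particular, if (N) holds for every $t_0$, one may start from $x^0=0$ with no tuning parameter.

### 3.3. Sparse and compressible solutions

We now come to the main result, in which no condition on the nonlinearity is assumed beyond continuity of $F'$.

**Theorem 3.5.** *Suppose that $x^\dagger$ is finitely supported and $A$ is compact and injective. More generally, injectivity may be replaced by $\mathcal M(0)=\{x^\dagger\}$. Take $\gamma$ from Lemma 2.2, and choose $\rho>0$ so small that*

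$$\|x-x^\dagger\|\le\rho\quad\Longrightarrow\quad x\in U\ \text{ and }\ \|F'(x)-A\|\le\frac1{48\gamma}.$$

*Let $\|x^0-x^\dagger\|\le12\gamma\varepsilon_0\le\rho$ and $2\delta\le\varepsilon_0$. Then the following statements hold.*

1. *We have $\|x^{n+1}-x^\dagger\|_1\le6\gamma\varepsilon_n$. Thus the convergence is linear for exact data, and $\|x^\delta-x^\dagger\|_1\le12\gamma\delta$ for $\delta>0$.*
2. *The number of inner iterations per outer step is bounded by a constant depending only on $A$ and $\gamma$. The total number of operator applications is $O(\log(1/\delta))$ as $\delta\to0$.*
3. *Suppose also that $\|F'(x)-A\|\le L\|x-x^\dagger\|$ on this ball, that $\varepsilon_0\le1/2$, and that $144L\gamma^2\sqrt{\varepsilon_0}\le1$. With the update $\varepsilon_{n+1}=\max\{\varepsilon_n^{3/2},2\delta\}$, the same error bounds hold and $O(\log\log(1/\delta))$ applications suffice.*

*Proof.* Put $t_0=12\varepsilon_0$. For $t\le t_0$ we have $m(t)\le\gamma t\le\rho$, so $\nu(t)\le\gamma t/(48\gamma)$. This is (N). At $x^0$, the two quantities in (10) are at most

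$$\frac{2\cdot12\gamma\varepsilon_0}{48\gamma}=\frac{\varepsilon_0}2\qquad\text{and}\qquad\frac{6\gamma\varepsilon_0}{48\gamma}=\frac{\varepsilon_0}8 .$$

Theorem 3.4 therefore gives Assertion 1.

Since $\sigma_i(A)\to0$, there is $k$ with

$$\prod_{i=1}^k\Big(\sigma_i(A)+\frac1{48\gamma}\Big)\le(9\gamma)^{-k}.$$

We have $\gamma_n\le\gamma$ and $\sigma_i(F'(x^n))\le\sigma_i(A)+1/(48\gamma)$. Every outer step thus takes at most $k+1$ inner iterations, which proves Assertion 2.

Under the additional hypotheses, $\nu(t)\le L\gamma^2t^2$ for $t\le t_0$. Hence

$$4\nu(6\varepsilon_n)\le144L\gamma^2\varepsilon_n^2\le\varepsilon_n^{3/2}\le\varepsilon_{n+1}\le\varepsilon_n .$$

The induction in Theorem 3.4 and the bound $k+1$ remain valid. The tolerance now reaches $2\delta$ after $O(\log\log(1/\delta))$ steps. $\square$

**Remark 3.** Fréchet differentiability at the single point $x^\dagger$ is enough for Assertions 1 and 2 if an operator $K$ with $\|K-A\|\le1/(48\gamma)$ is available. Use this $K$ in every step, and choose $\rho$ so that

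$$\|F(x)-y-A(x-x^\dagger)\|\le\|x-x^\dagger\|/(48\gamma)$$

on the ball. Then (10) holds whenever $\|x-x^\dagger\|\le12\gamma\varepsilon\le\rho$. Lemma 3.3 uses only (10), and it gives $\|x^{n+1}-x^\dagger\|_1\le6\gamma\varepsilon_n\le12\gamma\varepsilon_{n+1}$.

A smoother derivative allows solutions with infinitely many nonzero coefficients.

**Corollary 3.6.** *Near $x^\dagger$, let $F'$ be Hölder continuous of order $\kappa\in(0,1]$, and let $\sigma_i(F'(x))\le Ci^{-a}$ for some $a\ge0$. Suppose that $m(t)=O(t^\theta)$ with $1/(1+\kappa)<\theta\le1$. For every sufficiently small $\varepsilon_0$ and every $x^0$ sufficiently close to $x^\dagger$, Algorithm 3.1 achieves $\|x^\delta-x^\dagger\|=O(\delta^\theta)$ with*

$$O\big(\delta^{-(1-\theta)/(1+a)}\log^4(1/\delta)\big)$$

*operator applications.*

*Proof.* We have $\nu(t)=O(m(t)^{1+\kappa})=o(t)$, so (N) holds. Moreover, $\gamma_n=O(\delta^{\theta-1})$ and $s_k(F'(x^n))\le C(k!)^{-a/k}=O(k^{-a})$. Apply the second bound in Theorem 3.4(3), with $k$ a sufficiently large multiple of $\delta^{-(1-\theta)/(1+a)}$. $\square$

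The power of $\delta$ in this count is the one known for conjugate gradients on linear problems with convergence rate $\delta^\theta$ [8, Chapter 7].

As an illustration, suppose that $\|Ah\|^2\ge c\sum_ii^{-2a}h_i^2$ and $|x_i^\dagger|\le Ci^{-s}$ with $s>1$. Taking $S=\{1,\dots,N\}$ in (5) gives $m_1(t)=O(N^{a+1/2}t+N^{1-s})$. Optimizing $N$ yields $\theta=(s-1)/(s+a-1/2)$.

### 3.4. Sharpness

Let $\mathcal F_0$ be the class of continuously differentiable maps $F:\ell_2\to Y$ with $F(x^\dagger)=y$ and $F'(x^\dagger)=A$. For $0<\kappa\le1$, let $\mathcal F_\kappa$ be the subclass whose derivative is Hölder continuous of order $\kappa$. The next theorem shows that Algorithm 3.1 recovers $x^\dagger$ whenever the derivative and the smoothness class suffice to make it locally identifiable in $B_{R^\dagger}$.

**Theorem 3.7.** *Let $A$ be compact, $\mathcal M(0)=\{x^\dagger\}$ and $0\le\kappa\le1$. The following statements are equivalent.*

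- (a) *For $\kappa=0$, the solution $x^\dagger$ is finitely supported. For $\kappa>0$, we have $m(t)^{1+\kappa}=o(t)$ as $t\to0$.*
- (b) *Every $F\in\mathcal F_\kappa$ satisfies (N) for some $t_0>0$.*
- (c) *For every $F\in\mathcal F_\kappa$, the point $x^\dagger$ is isolated among the solutions of (1) in $B_{R^\dagger}$.*

*If they fail, then for some $F\in\mathcal F_\kappa$ the point $x^\dagger$ is a limit of solutions with strictly smaller $\ell_1$ norm.*

*Proof.* The implication (a)$\Rightarrow$(b) follows as in Theorem 3.5 and Corollary 3.6.

Assume (b). On $\mathcal M(t_0)$, Lemma 2.3 gives $\|F(x)-y\|\ge\frac{47}{48}\|A(x-x^\dagger)\|$. Every solution in $\mathcal M(t_0)$ therefore lies in $\mathcal M(0)$. Since $\mathcal M(t_0)$ is a neighborhood of $x^\dagger$ relative to $B_{R^\dagger}$, (c) follows.

Suppose that (a) fails, so that $R^\dagger>0$. We claim that there are nonzero $h_j\to0$ with

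$$x^\dagger+h_j\in B_{R^\dagger},\qquad\|Ah_j\|\le c_j\|h_j\|^{1+\kappa},$$

where $(c_j)$ is bounded, and $c_j\to0$ if $\kappa=0$.

For $\kappa=0$, take $h_j=-x^\dagger_{\lambda_j}e_{\lambda_j}$ with distinct $\lambda_j$ in the support. Compactness gives $Ae_{\lambda_j}\to0$. For $\kappa>0$, take $t_j\to0$ with $t_j=O(m(t_j)^{1+\kappa})$, and choose $x^\dagger+h_j\in\mathcal M(t_j)$ with $\|h_j\|\ge m(t_j)/2$. Then $h_j\to0$ by Lemma 2.2. This proves the claim.

By shrinking $x^\dagger+h_j$ slightly toward zero and replacing $c_j$ by $c_j+1/j$, we may assume that $\|x^\dagger+h_j\|_1<R^\dagger$. Passing to a subsequence, we may also assume that $\rho_j:=\|h_j\|$ satisfies $\rho_{j+1}\le\rho_j/4$.

Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$. Define

$$F(x^\dagger+h):=y+Ah-\sum_jG_j(h),\qquad G_j(h):=\chi\big(\|h-h_j\|^2/\rho_j^2\big)Ah_j .$$

The maps $G_j$ are supported in the disjoint shells $\rho_j/2\le\|h\|\le3\rho_j/2$. For $i=0,1,2$, their derivatives of order $i$ are bounded by $Cc_j\rho_j^{1+\kappa-i}$. It follows that $F$ is continuously differentiable, also at $x^\dagger$, with $F'(x^\dagger)=A$.

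For $\kappa>0$, each $G_j'$ has Hölder constant $O(c_j)$. At most two of these derivatives contribute at any given pair of points, so $F\in\mathcal F_\kappa$. Finally, $F(x^\dagger+h_j)=y$ for all $j$. Thus (c) fails, and the last assertion holds. $\square$

### 3.5. A steepest descent version

If the derivative is Lipschitz continuous, the same accuracy is available without any subproblem other than $P_R$. The price is a weaker bound on the number of steps.

---

**Algorithm 3.3** Projected steepest descent with self-adaptive radius.

1. Choose $x^0$, and set $R_0=\|x^0\|_1$ and $n=0$.
2. If $D(x^n)\le16\delta^2$, stop. Otherwise put $g=F'(x^n)^*(y^\delta-F(x^n))$ and
$$R_{n+1}=\max\Big\{R_n,\ \frac{\langle g,x^n\rangle+D(x^n)/2}{\|g\|_\infty}\Big\}.$$
3. For $\beta=1,\frac12,\frac14,\dots$, form $w=P_{R_{n+1}}(x^n+\beta g)$ and $h=w-x^n$, until the following tests, checked in this order, both hold:
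$$\beta\|F'(x^n)h\|^2\le\|h\|^2,\qquad D(w)\le D(x^n)-\langle g,h\rangle .$$
4. Set $x^{n+1}=w$, increase $n$, and go to Step 2.

---

**Theorem 3.8.** *Assume (N), let $F'$ be Lipschitz continuous on $\mathcal M(t_0)$, and let $x^0\in\mathcal M(t_0/2)$. Then $R_n\le R^\dagger$ throughout Algorithm 3.3. For $\delta>0$, the algorithm stops after $O(\delta^{-2})$ steps at a point of $\mathcal M(6\delta)$.*

*Proof.* We may assume that the algorithm does not stop at $x^0$. Then $R^\dagger>0$. Lemma 2.3 and $\delta<\sqrt{D(x^0)}/4$ give $\sqrt{D(x^0)}\le\frac{49}{72}t_0$.

Assume inductively that $x=x^n\in\mathcal M(t_0)\cap B_{R_n}$, that $R_n\le R^\dagger$, and that $16\delta^2<D(x)\le D(x^0)$. Write $K=F'(x)$ and $r=y^\delta-F(x)$. By Lemma 2.3,

$$t:=\|A(x-x^\dagger)\|\le\tfrac{48}{47}(\|r\|+\delta)\le\tfrac43\|r\|,$$

and hence

$$\|r-K(x^\dagger-x)\|\le\delta+t/24\le\|r\|/3. \tag{13}$$

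It follows that $\langle g,x^\dagger-x\rangle\ge\frac23D(x)$. Thus $g\neq0$, and $\langle g,x^\dagger\rangle\le R^\dagger\|g\|_\infty$ shows that $R_{n+1}\le R^\dagger$.

The projection satisfies $\langle g,h\rangle\ge\|h\|^2/\beta$. If the first test holds, then $\|r-Kh\|\le\|r\|$, and (13) gives

$$\|K(w-x^\dagger)\|\le\tfrac43\|r\|\le\tfrac{49}{54}t_0 .$$

By Lemma 2.1,

$$\|A(w-x^\dagger)\|\le\tfrac{49}{54}t_0+\tfrac1{48}\max\{t_0,\|A(w-x^\dagger)\|\},$$

which forces $w\in\mathcal M(t_0)$.

Let $M$ be a bound and $L$ a Lipschitz constant for $F'$ on this convex set. Then

$$D(w)\le D(x)-2\langle g,h\rangle+(M^2+Lt_0)\|h\|^2 .$$

Both tests therefore hold when $\beta(M^2+Lt_0)\le1$. The accepted $\beta$ is bounded below independently of $n$ and $\delta$, and the induction closes.

By the choice of $R_{n+1}$, some $v\in B_{R_{n+1}}$ satisfies $\langle g,v-x\rangle\ge D(x)/2$. The point $w$ maximizes $\langle g,z-x\rangle-\|z-x\|^2/(2\beta)$ over $z\in B_{R_{n+1}}$. Comparing it with the points of the segment from $x$ to $v$, we obtain

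$$D(x)-D(w)\ge\max_{0\le\tau\le1}\Big(\frac{\tau D(x)}2-\frac{2\tau^2(R^\dagger)^2}{\beta}\Big)\ge\min\Big\{\frac{D(x)}4,\frac{\beta D(x)^2}{32(R^\dagger)^2}\Big\}.$$

Since $D(x)\le t_0^2$, the quantity $1/D(x^n)$ increases by at least a fixed amount in each step. The algorithm thus stops after $O(\delta^{-2})$ steps. At termination, Lemma 2.3 gives $\|A(x^n-x^\dagger)\|\le\frac{48}{47}\cdot5\delta\le6\delta$. $\square$

## 4. Examples

**Example 1. A fixed radius does not suffice.** Let $\Lambda=\mathbb N$ and $Y=\ell_2$, let $x^\dagger$ be finitely supported, and define

$$F(x^\dagger+h)_i=\frac{h_i}{i}\Big(\frac1i-h_i\Big).$$

The derivative is Lipschitz continuous, and $A=\operatorname{diag}(i^{-2})$ is compact and injective. Theorems 3.5 and 3.8 therefore apply.

However, every point $x^\dagger+e_i/i$ solves $F(x)=0$. Consequently, (4) fails in every neighborhood of $x^\dagger$, whatever the value of $\eta$. For exact data and any $R>R^\dagger$, these points are fixed points of (3) for all large $i$, and they converge to $x^\dagger$. For $R<R^\dagger$, the ball excludes $x^\dagger$. Thus (3) is not locally convergent to $x^\dagger$ for any radius other than $R^\dagger$.

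**Example 2. The Calderón problem.** Let $\Omega\subset\mathbb R^d$, $d\ge3$, be a smooth bounded domain. Fix an integer $l>d/2+2$ and any Riesz basis $\{\phi_\lambda\}$ of $H_0^l(\Omega)$. For $f=\sum_\lambda x_\lambda\phi_\lambda$, let $F(x)$ be the Dirichlet-to-Neumann map of

$$\operatorname{div}(e^f\nabla u)=0\quad\text{in }\Omega .$$

We regard $F(x)$ as an element of the Hilbert space $Y$ of Hilbert–Schmidt operators from $H^d(\partial\Omega)$ to $H^{-1/2}(\partial\Omega)$. This is legitimate because the embedding $H^d(\partial\Omega)\subset H^{1/2}(\partial\Omega)$ is Hilbert–Schmidt.

The Dirichlet-to-Neumann map depends analytically on a uniformly positive conductivity in $L^\infty$ [4]. Its derivative in the direction $p=\sum_\lambda h_\lambda\phi_\lambda$ is the bilinear form

$$\int_\Omega e^fp\,\nabla u\cdot\nabla v,$$

where $u$ and $v$ are solutions. Hence $F'$ is locally Lipschitz continuous. Each $F'(x)$ is compact, since $H_0^l(\Omega)$ embeds compactly in $L^\infty(\Omega)$.

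For injectivity, testing the equations with $pv$ and $pu$ gives

$$2\int_\Omega e^fp\,\nabla u\cdot\nabla v=\int_\Omega\operatorname{div}(e^f\nabla p)\,uv .$$

We use the Sylvester–Uhlmann density theorem [19] in the following form: for $d\ge3$ and bounded $q$, a bounded function orthogonal to all products of two $H^1$ solutions of $(-\Delta+q)w=0$ vanishes. It applies to $w=e^{f/2}u$, because $f\in C^2(\overline\Omega)$. Thus $F'(x)h=0$ implies $\operatorname{div}(e^f\nabla p)=0$, and so $p=0$.

Theorem 3.5 now applies at every conductivity whose logarithm has a finite expansion in the chosen basis. From a sufficiently close starting point and a small first tolerance, it is recovered with error $O(\delta)$ by $O(\log\log(1/\delta))$ applications of the forward map, its derivative and the adjoint. The active basis functions need not be known.

Finitely many measurements suffice as well. Let $Q_N$ be finite-rank orthogonal projections in $Y$ that converge strongly to the identity. By compactness, $\|(I-Q_N)A\|\le1/(2\gamma)$ for large $N$. For such $N$, we have $\|h\|_1\le2\gamma\|Q_NAh\|$ whenever $x^\dagger+h\in B_{R^\dagger}$. Theorem 3.5 then applies to $Q_NF$.

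## 5. Conclusions

We have shown that the radius of the $\ell_1$ constraint can be found during the iteration, and that approaching it from below replaces the usual structural conditions on the nonlinearity. For a sparse solution with a compact injective derivative, continuous differentiability is enough for local recovery with error $O(\delta)$ and logarithmically many operator applications. For Hölder continuous derivatives, the method covers exactly those solutions that the derivative and the smoothness class make locally identifiable in the ball.

The results are local unless (N) holds at all scales. Their constants depend on the solution and can be large for severely ill-posed problems. The noise level must be known, and the counts for Algorithm 3.1 exclude the arithmetic of its convex subproblems. The numerical performance of the methods has not been tested here.
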